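# A short proof of the bias and variance expansions for multiplicatively corrected discrete kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Harfouche, Adjabi, Zougab and Funke (2018) stated bias and variance expansions for two multiplicative bias corrections (MBC) of discrete kernel estimators. We derive these expansions from one elementary lemma on a bounded ratio of sample means. The proof covers all four of their kernels, every target of positive probability and every bandwidth $h\to0$. The variance formulas are obtained as published, with a sharper remainder. The bias formulas are obtained with three corrections. The coefficients must be the exact ones, the remainder contains a term exponentially small in the sample size, and the Jones–Linton–Nielsen estimator has an extra term where the kernel lacks unit mass on the support. Examples show that none of these corrections can be omitted.

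**Keywords** Boundary bias · Discrete kernel · Multiplicative bias correction · Probability mass function · Ratio estimator

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a probability mass function (pmf) $f$ with support $\mathbb T=\{y\in\mathbb Z:f(y)>0\}$. A discrete kernel $K_h$ with bandwidth $h$ defines the estimator

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x,X_i);$$

see Aitchison and Aitken (1976), Wang and van Ryzin (1981) and Kokonendji and Senga Kiessé (2011). For the kernels considered here its bias is $O(h)$. To lower this order to $h^2$, Harfouche et al. (2018), hereafter HAZF, adapted the corrections of Terrell and Scott (1980) and Jones, Linton and Nielsen (1995), abbreviated TS and JLN. Their main result, Theorems 1 and 2, expands the bias and variance of both estimators.

The argument of HAZF is the only one we know for discrete kernels. It is a sketch for the triangular kernel, based on a fourth-order discrete Taylor formula, kernel moments, stochastic expansions and a covariance computation. For the nonlinear terms it refers to the continuous case, mainly to Hirukawa (2010). These terms are the difficult part. For asymmetric kernels, Igarashi and Kakizawa (2018) stress that four terms must be examined in the JLN variance. In regression, Hengartner et al. (2009) modify the remainder on an event of vanishing probability before taking expectations.

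The present proof rests on the fact that both estimators are nonlinear only through ratios of sample means, and that these ratios lie in $[0,2]$ for every sample once $h$ is small. Replacing each ratio by the ratio of the expectations turns the estimator into a sample mean. One lemma bounds the cost of this replacement and gives all four expansions. No kernel moments, finite differences, stochastic Taylor series or covariances are needed.

Several ingredients are known. The logarithmic computation in the TS bias is due to Terrell and Scott (1980). Replacing the JLN pilot by a deterministic function is the usual way to find its bias; see Jones et al. (1995, 1999). The two identities behind the lemma are classical in ratio estimation (Hartley and Ross 1954; Cochran 1977, Ch. 6). Related moment bounds for ratios are in Doukhan and Lang (2009), who build on ideas of Collomb and Pisier. For inverse binomial moments see Chao and Strawderman (1972). None of these results is assumed below.

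The bias statements of HAZF are false if read literally, so we prove them in corrected form. Section 2 collects the properties of the kernels. Section 3 states the theorems and lists the corrections, and Section 4 shows that each one is necessary. Section 5 concludes, and the Appendix contains the complete proofs.

## 2 Discrete kernel estimator

Table 1 lists the kernels of HAZF. At bandwidth $b=0$ they are defined by continuity.

**Table 1** Discrete kernels, with $d=|y-x|$

| Kernel | $K_b(x,x)$ | $K_b(x,y)$ for $d\ge1$ |
|---|---|---|
| DT (Kokonendji et al. 2007) | $(a+1)^b/P(b)$ | $\mathbb I_{d\le a}\{(a+1)^b-d^b\}/P(b)$ |
| DDU (Aitchison and Aitken 1976) | $1-b$ | $b/(m-1)$ |
| WVR (Wang and van Ryzin 1981) | $1-b$ | $(1-b)b^d/2$ |
| LR (Racine and Li 2004) | $1$ | $b^d$ |

Here $a\ge1$ is an integer and $P(b)=(2a+1)(a+1)^b-2\sum_{k=1}^ak^b$. For DDU, $m\ge2$ and $\mathbb T\subseteq\{0,\dots,m-1\}$.

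Sums over $y$ run over $\mathbb T$ unless stated otherwise. We use only the following properties, for some $b_0>0$ and all $x,y\in\mathbb T$.

**K1.** $0\le K_b(x,y)=K_b(y,x)\le1$ and $K_{b'}(x,y)\le2K_b(x,y)$ whenever $0\le b'\le b\le b_0$.

**K2.** The map $b\mapsto K_b(x,y)$ is $C^3$ on $[0,b_0]$, and $K_0(x,y)=\mathbb I_{y=x}$.

**K3.** Each $x$ lies in a finite set $N_x\subseteq\mathbb T$ such that $\sum_{y\notin N_x}K_b(x,y)^{1/2}=O(b^{3/2})$ as $b\to0$.

All four kernels have these properties. Symmetry, the bounds $0$ and $1$, and K2 are immediate. For small $b_0$ the diagonal entries lie in $[1/2,1]$ and the other entries are nondecreasing in $b$, which gives K1. Indeed, for DT the nonzero off-diagonal entries have derivative $\log\{(a+1)/d\}>0$ at $0$, and for WVR they increase on $[0,1/2]$. For K3, the kernels DT and DDU have finite support. For WVR and LR take $N_x=\{y\in\mathbb T:d\le2\}$, so that the sum is at most $2\sum_{d\ge3}b^{d/2}$.

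For a function $u$ on $\mathbb T$ define

$$l_j(x,u)=\sum_{y\in N_x}u(y)\,\frac{\partial^j}{\partial b^j}K_b(x,y)\Big|_{b=0},\qquad j=1,2.$$

Squaring the bound in K3, and using K2 on the finite set $N_x$, gives

$$\sum_{y\notin N_x}K_b(x,y)=O(b^3),\qquad \sum_y|K_b(x,y)-\mathbb I_{y=x}|=O(b).\tag{1}$$

Taylor's formula in $b$ then gives, for bounded $u$,

$$\sum_yK_b(x,y)u(y)=u(x)+l_1(x,u)\,b+\tfrac12l_2(x,u)\,b^2+O(b^3\sup|u|).\tag{2}$$

With $u=f$, this expands $f_b(x):=\mathbb E\hat f_b(x)$. We write $p=\hat f_0$ for the empirical pmf. Table 2 records $l_1$ and $l_2$, although the proofs do not need their explicit forms.

**Table 2** Exact coefficients

| Kernel | $l_1(x,u)$ | $l_2(x,u)$ |
|---|---|---|
| DT | $\sum_{d=1}^a\lambda_d\Delta_d$ | $\sum_{d=1}^a\lambda_d\{\log((a+1)d)-2P'(0)\}\Delta_d$ |
| DDU | $\frac1{m-1}\sum_{y=0}^{m-1}\{u(y)-u(x)\}$ | $0$ |
| WVR | $\Delta_1/2$ | $\Delta_2-\Delta_1$ |
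| LR | $u(x+1)+u(x-1)$ | $2\{u(x+2)+u(x-2)\}$ |

Here $u=0$ outside $\mathbb T$, $\Delta_d=u(x+d)-2u(x)+u(x-d)$ and $\lambda_d=\log\{(a+1)/d\}$.

## 3 MBC for discrete kernel estimators

### 3.1 Estimators

Fix $c\in(0,1)$ and put $\alpha=1/(1-c)$. The two estimators are

$$\tilde f_{TS}(x)=\hat f_h(x)^{\alpha}\,\hat f_{h/c}(x)^{1-\alpha},\qquad
\tilde f_{JLN}(x)=\hat f_h(x)\,\frac1n\sum_{i=1}^n\frac{K_h(x,X_i)}{\hat f_h(X_i)}.$$

For small $h$, K1 shows that $\hat f_h(X_i)>0$, and that $\hat f_{h/c}(x)=0$ forces $\hat f_h(x)=0$. In the latter case $\tilde f_{TS}(x)$ takes its limiting value $0$.

### 3.2 Asymptotic properties

We work under two assumptions.

**A1.** The kernel satisfies K1–K3, as those of Table 1 do, and the target $x\in\mathbb T$ is fixed.

**A2.** The bandwidth $h=h(n)>0$ tends to $0$ as $n\to\infty$.

The condition $f(x)>0$ is implicit in HAZF, whose formulas divide by $f(x)$. Constants in $O(\cdot)$ may depend on $f$, $x$, $c$ and the kernel, but not on $n$ or $h$. Put

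$$\theta=1-\min_{y\in N_x}f(y)<1,\qquad \varepsilon_n=h^3+h^2n^{-1/2}+h\theta^n.$$

Then $\varepsilon_n=o(h^2)$ whenever $\theta^n=o(h)$. This holds if $\log(1/h)=o(n)$, and in particular if $h\ge n^{-k}$ for some $k$.

**Theorem 1** *Under A1 and A2, the TS estimator satisfies*

$$\text{(i)}\quad \operatorname{bias}(\tilde f_{TS}(x))=\frac1{2c}\left\{\frac{l_1^2(x,f)}{f(x)}-l_2(x,f)\right\}h^2+O(\varepsilon_n),$$

$$\text{(ii)}\quad \operatorname{Var}(\tilde f_{TS}(x))=\frac{f(x)\{1-f(x)\}}{n(1-c)^2}\{K_h(x,x)-cK_{h/c}(x,x)\}^2+O\!\left(\frac hn\right).$$

*Proof* See the Appendix.

Let $g(y)=l_1(y,f)/f(y)$ for $y\in\mathbb T$, and let $M_b(x)=\sum_{y\in\mathbb T}K_b(x,y)$ be the mass of the kernel on the support.

**Theorem 2** *Under A1 and A2, the JLN estimator satisfies*

$$\text{(i)}\quad \operatorname{bias}(\tilde f_{JLN}(x))=\{M_h(x)-1\}f(x)-f(x)\,l_1\big(x,g-g(x)\big)h^2+O(\varepsilon_n),$$

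$$\text{(ii)}\quad \operatorname{Var}(\tilde f_{JLN}(x))=\frac{f(x)\{1-f(x)\}}nK_h^2(x,x)+O\!\left(\frac hn\right).$$

*If in addition*

$$M_b(x)=1+O(b^3)\quad\text{as }b\to0,\tag{3}$$

*then* (i) *becomes*

$$\operatorname{bias}(\tilde f_{JLN}(x))=-f(x)\,l_1(x,g)\,h^2+O(\varepsilon_n).\tag{4}$$

*Proof* See the Appendix.

Condition (3) holds whenever $K_b(x,\cdot)$ is a pmf on $\mathbb T$ for all small $b$. This is the case for DT if $x-a,\dots,x+a\in\mathbb T$, and for DDU if all $m$ categories have positive probability. It also holds for WVR if $x-2,\dots,x+2\in\mathbb T$.

*Remark 1* Parts (ii) are the variance statements of HAZF, with $o(1/n)$ sharpened to $O(h/n)$. Theorem 1(i) and (4) are their bias formulas, with three corrections.

1. HAZF tabulate finite-difference approximations to the coefficients in (2). The approximation errors do not vanish with $h$, so the exact coefficients are required. Also, their Appendix uses $l_2$ for the coefficient of $b^2$, which is half of our $l_2$. Their TS formula is correct with the normalization in (2).
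2. HAZF state (4) without condition (3). Theorem 2(i) gives the bias whether or not (3) holds.
3. HAZF claim a remainder $o(h^2)$ under A2 alone. This can fail for exponentially small $h$, which accounts for the term $h\theta^n$.

### 3.3 Global property

Let $\beta(x)$ be the coefficient of $h^2$ in Theorem 1(i) or, under (3), in (4). Since $\theta^n=o(1/n)$, the corresponding estimator has mean squared error

$$\beta(x)^2h^4+\frac{f(x)\{1-f(x)\}}n+o\!\left(h^4+\frac1n\right)$$

for every bandwidth satisfying A2. If $\mathbb T$ is finite, and in the JLN case (3) holds at every point, summing over $\mathbb T$ gives the mean integrated squared error. We make no claim about this sum for infinite $\mathbb T$.

### 3.4 Normalization

If $\mathbb T$ is known, the extra term in Theorem 2(i) can be removed. Since $M_h(x)=1+O(h)$, the estimator $\tilde f_{JLN}(x)/M_h(x)$ has bias $-f(x)\,l_1(x,g-g(x))h^2+O(\varepsilon_n)$ at every $x\in\mathbb T$. Its variance still satisfies Theorem 2(ii).

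## 4 Illustrations

The three examples correspond to the three items of Remark 1. They are not used in the proofs.

**(a) The coefficients.** Take DDU with $m=20$, $x=10$ and $h=1/n$. Let $f=1/30$ at even points and $f=1/15$ at odd points. The centred differences of $f$ of orders one to four vanish on $\{4,\dots,15\}$. Tables 3 and 4 of HAZF therefore predict a bias $o(h^2)$ for both estimators. The exact values are $l_1(10,f)=1/57$, $l_2(10,f)=0$ and $l_1(10,g)=-150/361$. Hence the TS bias is asymptotic to $5h^2/(1083c)$, and the JLN bias to $5h^2/361$.

**(b) The mass of the kernel.** For DT with $a=1$ and $\mathbb T=\{0,1,\dots\}$, we have $M_h(0)=1-h\log2+O(h^2)$. The JLN bias at $0$ is then $-f(0)h\log2+o(h)$. Thus the boundary effect of the triangular kernel (Kokonendji and Zocchi 2010) survives this correction. For LR with $\mathbb T=\mathbb Z$, we have $M_h(x)=1+2h/(1-h)$, and the JLN bias is $2f(x)h+o(h)$ at every point.

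In general, comparing (4) with Theorem 2(i) along $h=1/n$ forces first $l_1(x,1)=0$ and then $l_2(x,1)=0$. By (2), condition (3) is therefore necessary for (4).

**(c) Very small bandwidths.** Take DDU with $m=2$, $f(0)=f(1)=1/2$ and $x=0$. Then (3) holds, and both coefficients of $h^2$ are zero.

By convexity of $r\mapsto r^\alpha$,

$$\tilde f_{TS}(0)\ge\alpha\hat f_h(0)+(1-\alpha)\hat f_{h/c}(0),$$

and the right side has mean $1/2$. When $p(0)=0$, the right side is $0$ and the left side is $c^{\alpha-1}h$. So the TS bias is at least $c^{\alpha-1}h2^{-n}$.

For JLN with $h<1/2$, direct calculation gives

$$\tilde f_{JLN}(0)+\tilde f_{JLN}(1)-1=-\frac{h^2(1-2h)\{p(0)-p(1)\}^2}{\hat f_h(0)\hat f_h(1)}\le0.$$

This equals $-h(1-2h)/(1-h)$ when either cell is empty. By symmetry, the JLN bias is at most $-h2^{-n}(1-2h)/(1-h)$. For $h=3^{-n}$, neither bias is $O(h^2)$.

## 5 Conclusion

At a fixed point of the support, each MBC estimator is a sample mean plus a remainder controlled by bounded ratios. This gives the published variance formulas and the corrected bias formulas with explicit error orders. The argument uses neither the order of $\mathbb Z$ nor any smoothness of $f$, so it applies on any countable support to kernels satisfying K1–K3.

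## Appendix

Write $\|Z\|=(\mathbb EZ^2)^{1/2}$, set $0/0=0$, and take $h$ small enough that all bandwidths are at most $b_0$.

### Preliminaries

**Lemma 1** *Assume K1–K3 and fix $0\le s<t$. For $y\in\mathbb T$ let*

$$U=\hat f_{sh}(y),\qquad V=\hat f_{th}(y),\qquad R=U/V,\qquad \rho=\mathbb EU/\mathbb EV.$$

*Then $U=RV$, both $R$ and $\rho$ lie in $[0,2]$, and*

$$\text{(a)}\quad\|R-\rho\|\le\frac4{\sqrt{n\,\mathbb EV}},\qquad\qquad\text{(b)}\quad\mathbb E|R-\rho|\le\frac{C_yh}{\sqrt n}+2\{1-f(y)\}^n,$$

*where $C_y$ does not depend on $n$ or $h$.*

*Proof* The variables $U$ and $V$ are the sample means of $u=K_{sh}(y,\cdot)$ and $v=K_{th}(y,\cdot)$. By K1 and K2, $0\le u\le2v\le2$ and $V\ge p(y)/2$. In particular $\mathbb EV\ge f(y)/2>0$, and the first assertions follow.

(a) Since $v^2\le v$ and $u^2\le4v$, we have $\operatorname{Var}V\le\mathbb EV/n$ and $\operatorname{Var}U\le4\,\mathbb EV/n$. Now take norms, using $0\le R\le2$, in the identity

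$$(R-\rho)\,\mathbb EV=(U-\mathbb EU)-R\,(V-\mathbb EV).$$

(b) By (1), $\sup|u-v|=O(h)$. Hence $\rho=1+O(h)$ and $\sup|u-\rho v|=O(h)$. The sample mean

$$W=U-\rho V=(R-\rho)V$$

is centred, so $\|W\|=O(hn^{-1/2})$. Let $Z=np(y)$, which is binomial with parameters $n$ and $q=f(y)$. If $Z>0$ then $|R-\rho|\le2n|W|/Z$. By the Cauchy–Schwarz inequality,

$$\mathbb E|R-\rho|\le2n\,\|W\|\,\|\mathbb I_{Z>0}/Z\|+2(1-q)^n.$$

Finally, $k^{-2}\le6/\{(k+1)(k+2)\}$ for $k\ge1$, so

$$\|\mathbb I_{Z>0}/Z\|^2\le\frac6{(n+1)(n+2)q^2}\sum_{k=1}^n\binom{n+2}{k+2}q^{k+2}(1-q)^{n-k}\le\frac6{n^2q^2}.\qquad\square$$

Both variances come from one observation. Suppose that an estimator has the form

$$\tilde f(x)=\Lambda+Q,\qquad \Lambda=\frac1n\sum_{i=1}^nw(X_i),\qquad\sup_y|w(y)-\mathbb I_{y=x}|=O(h),\qquad\|Q\|=O(hn^{-1/2}),\tag{5}$$

with $w$ nonrandom. Then $\Lambda-p(x)$ and $Q$ have standard deviation $O(hn^{-1/2})$. By the triangle inequality, the standard deviations of $\tilde f(x)$ and $p(x)$ differ by $O(hn^{-1/2})$. Squaring gives

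$$\operatorname{Var}\tilde f(x)=\frac{f(x)\{1-f(x)\}}n+O\!\left(\frac hn\right).\tag{6}$$

### Proof of Theorem 1

Use Lemma 1 with $y=x$, $s=1$ and $t=1/c$. Let $\chi(r)=(r^\alpha-1)/(r-1)$, with $\chi(1)=\alpha$. Since $\alpha>1$, this function is $C^1$, and hence Lipschitz, on $[0,2]$. We have

$$\tilde f_{TS}(x)=VR^\alpha=V+(U-V)\chi(R)=\Lambda+Q,$$

where

$$\Lambda=V+(U-V)\chi(\rho),\qquad Q=(U-V)\{\chi(R)-\chi(\rho)\}.$$

By (1), $|U-V|=O(h)$ uniformly over samples. Thus, for a nonrandom constant $C$,

$$|Q|\le Ch\,|R-\rho|.\tag{7}$$

#### Bias

By (7) and Lemma 1(b), $\mathbb EQ=O(\varepsilon_n)$. By linearity,

$$\mathbb E\Lambda=\rho^\alpha\,\mathbb EV=f_h(x)^\alpha f_{h/c}(x)^{1-\alpha}.$$

Write $l_j=l_j(x,f)$. Taking logarithms in (2) gives

$$\log f_b(x)=\log f(x)+\frac{l_1}{f(x)}\,b-\frac1{2f(x)}\left\{\frac{l_1^2}{f(x)}-l_2\right\}b^2+O(b^3).$$

Since $\alpha+(1-\alpha)/c=0$ and $\alpha+(1-\alpha)/c^2=-1/c$, it follows that

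$$\log\mathbb E\Lambda=\log f(x)+\frac1{2cf(x)}\left\{\frac{l_1^2}{f(x)}-l_2\right\}h^2+O(h^3).$$

Exponentiating proves (i).

#### Variance

By (7), Lemma 1(a) and $\mathbb EV\ge f(x)/2$, we have $\|Q\|=O(hn^{-1/2})$. By (1) and the boundedness of $\chi$, the mean $\Lambda$ has the form required in (5). Hence (6) holds. This is (ii), because $\{K_h(x,x)-cK_{h/c}(x,x)\}/(1-c)=1+O(h)$. $\square$

### Proof of Theorem 2

Use Lemma 1 at each $y\in\mathbb T$ with $s=0$ and $t=1$. The ratios are $R_y=p(y)/\hat f_h(y)$ and $\rho_y=f(y)/f_h(y)$. Grouping equal observations and using $\hat f_h(x)R_x=p(x)$, we get

$$\tilde f_{JLN}(x)=\hat f_h(x)\sum_yK_h(x,y)R_y=\Lambda+Q,$$

where

$$\Lambda=K_h(x,x)\,p(x)+\hat f_h(x)\sum_{y\ne x}K_h(x,y)\rho_y,\qquad Q=\hat f_h(x)\sum_{y\ne x}K_h(x,y)(R_y-\rho_y).$$

Since $0\le\hat f_h(x)\le1$,

$$|Q|\le\sum_{y\ne x}K_h(x,y)\,|R_y-\rho_y|.\tag{8}$$

#### Bias

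In (8), the terms with $y\notin N_x$ sum to $O(h^3)$ by (1). The finitely many remaining terms have weights $O(h)$, so Lemma 1(b) gives $\mathbb EQ=O(\varepsilon_n)$. Since $f_h(x)\rho_x=f(x)$,

$$\mathbb E\Lambda=f_h(x)\sum_yK_h(x,y)\rho_y=M_h(x)f(x)+f_h(x)\sum_yK_h(x,y)(\rho_y-\rho_x).$$

By (2), $\rho_y=1-g(y)h+O(h^2)$ on the finite set $N_x$. Now apply (2) to $u(y)=\rho_y-\rho_x$, which is bounded by $2$ and vanishes at $x$. This gives

$$\sum_yK_h(x,y)(\rho_y-\rho_x)=-l_1\big(x,g-g(x)\big)h^2+O(h^3).$$

Together with $f_h(x)=f(x)+O(h)$, this proves (i). Under (3), formula (2) with $u=1$ gives $l_1(x,1)=0$, and (4) follows.

#### Variance

For $y\in N_x$ use $f_h(y)\ge f(y)/2$. For $y\notin N_x$ use $f_h(y)\ge K_h(y,x)f(x)=K_h(x,y)f(x)$. Then (8), Minkowski's inequality and Lemma 1(a) give

$$\|Q\|\le\frac4{\sqrt n}\left\{\sum_{y\in N_x\setminus\{x\}}\frac{K_h(x,y)}{\sqrt{f(y)/2}}+\sum_{y\notin N_x}\sqrt{\frac{K_h(x,y)}{f(x)}}\right\}=O(hn^{-1/2}),$$

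by (1) and K3. By (1) and $0\le\rho_y\le2$, the mean $\Lambda$ has the form required in (5). Hence (6) holds. This is (ii), because $K_h(x,x)=1+O(h)$. $\square$

## References

Aitchison J, Aitken CGG (1976) Multivariate binary discrimination by the kernel method. Biometrika 63:413–420

Chao MT, Strawderman WE (1972) Negative moments of positive random variables. J Am Stat Assoc 67:429–431

Cochran WG (1977) Sampling techniques, 3rd edn. Wiley, New York

Doukhan P, Lang G (2009) Evaluation for moments of a ratio with application to regression estimation. Bernoulli 15:1259–1286

Harfouche L, Adjabi S, Zougab N, Funke B (2018) Multiplicative bias correction for discrete kernels. Stat Methods Appl 27:253–276

Hartley HO, Ross A (1954) Unbiased ratio estimators. Nature 174:270–271

Hengartner N, Matzner-Løber E, Rouvière L, Burr T (2009) Multiplicative bias corrected nonparametric smoothers. arXiv:0908.0128

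Hirukawa M (2010) Nonparametric multiplicative bias correction for kernel-type density estimation on the unit interval. Comput Stat Data Anal 54:473–495

Igarashi G, Kakizawa Y (2018) Multiplicative bias correction for asymmetric kernel density estimators revisited. Discussion Paper 1355, Department of Policy and Planning Sciences, University of Tsukuba

Jones MC, Linton O, Nielsen JP (1995) A simple bias reduction method for density estimation. Biometrika 82:327–338

Jones MC, Signorini DF, Hjort NL (1999) On multiplicative bias correction in kernel density estimation. Sankhyā A 61:422–430. Also arXiv:2605.30071

Kokonendji CC, Senga Kiessé T (2011) Discrete associated kernels method and extensions. Stat Methodol 8:497–516

Kokonendji CC, Senga Kiessé T, Zocchi SS (2007) Discrete triangular distributions and non-parametric estimation for probability mass function. J Nonparametric Stat 19:241–254

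Kokonendji CC, Zocchi SS (2010) Extensions of discrete triangular distributions and boundary bias in kernel estimation for discrete functions. Stat Probab Lett 80:1655–1662

Racine JS, Li Q (2004) Nonparametric estimation of regression functions with both categorical and continuous data. J Econom 119:99–130

Terrell GR, Scott DW (1980) On improving convergence rates for nonnegative kernel density estimators. Ann Stat 8:1160–1163

Wang MC, van Ryzin J (1981) A class of smooth estimators for discrete distributions. Biometrika 68:301–309
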